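# Existence Theory for a Nondifferentiable Complementarity Problem and Exotic Four-Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complementarity problem is studied whose map is the sum of a symmetric matrix $D$ and the subdifferential of a sublinear function $h$. The cone is closed and convex with nonempty interior, and the problem with $h=0$ is assumed to have only the zero solution. The matrix and the cone divide a sphere into two regions. It is shown that the problem is unsolvable for some $h$ if and only if these regions are nonempty and diffeomorphic by a map fixing their common boundary. This condition depends only on homotopy type, unless $D$ has exactly five negative eigenvalues. In that case, it is not even topological. There are two integer matrices, on nonnegative orthants, which give homeomorphic divisions of the four-sphere into contractible regions, such that the first problem is solvable for every $h$ and the second is not. Solvability of the first is deduced from Donaldson's exotic four-manifolds.

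**Key Words.** Complementarity problems, stationary point problems, sublinear functions, subdifferentials, existence theorems, h-cobordisms, corks.

## 1. Introduction

Let $P$ be a closed convex cone in $\mathbb R^n$ with nonempty interior, and put $P^*=\{z: x^Tz\ge0 \text{ for all } x\in P\}$. Let $D$ be a symmetric matrix. Let $h$ be a finite sublinear function, that is, $h(x)=\max_{y\in S}x^Ty$ for a nonempty compact convex set $S$. The problem studied here is

$$\text{(CP):}\quad \text{find } x\in P,\ y\in\partial h(x)\ \text{ such that }\ Dx+y\in P^*,\quad x^T(Dx+y)=0 .$$

Its solutions are the stationary points of $\frac12x^TDx+h(x)$ on $P$. More generally, given a closed convex set $X$ and a finite convex function $g$, put $F(x)=\frac12x^TDx+g(x)$ and consider

$$\text{(STP):}\quad \text{find } x\in X\ \text{ such that }\ F'(x;d)\ge0\ \text{ for all } d\in X-x .$$

We call $(X,g)$ *admissible* if $X$ is nonempty with recession cone $P$ and $g(x)/|x|^2\to0$ as $|x|\to\infty$.

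Parida and Sen (Refs. 1–2) sought conditions on the data that guarantee a solution of such problems before any computation is attempted. They obtained such conditions for convex programs, and for (CP) when the objective is bounded below on the orthant. Further sufficient conditions on the matrix were given by Parida, Sen, and Kumar (Ref. 3). For complementarity problems with a homogeneous leading term, the most general tool has been degree theory; see Gowda (Ref. 4) and Gowda and Sossa (Ref. 5). It gives existence when the following condition holds and a certain degree is nonzero.

**Condition 1.1.** If $x\in P$, $Dx\in P^*$, and $x^TDx=0$, then $x=0$.

On the orthant, this says that $D$ is an $R_0$-matrix. Under Condition 1.1, we determine exactly when (CP) is solvable for every $h$.

Let $D$ have $\mu$ positive and $\nu$ negative eigenvalues, and choose any factorization

$$D=R^TJR,\qquad J=\operatorname{diag}(I_\mu,-I_\nu), \tag{1}$$

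with $R$ of full row rank. Write $Rx=(a,b)\in\mathbb R^\mu\times\mathbb R^\nu$. Condition 1.1 gives $P\cap\ker R=\{0\}$, so the cone $K=RP$ is closed. Define

$$\Phi(w)=\tfrac12\operatorname{dist}\big((0,w),K\big)^2-\tfrac14|w|^2,\qquad w\in\mathbb R^\nu, \tag{2}$$

$$A_\pm=\{u\in\mathbb S^{\nu-1}:\ \pm\Phi(u)\ge0\},\qquad Y=A_+\cap A_- . \tag{3}$$

Thus, $A_-$ consists of the directions $(0,u)$ within $45^\circ$ of $K$. The sets $A_\pm$ turn out to be $C^1$ manifolds with common boundary $Y$. We say that $\Phi$ has the *mirror property* if $A_-\neq\emptyset$ and there is a $C^1$ diffeomorphism $A_-\to A_+$ fixing every point of $Y$.

Theorem 4.1 asserts that, under Condition 1.1, (CP) is solvable for every $h$ if and only if the mirror property fails. The same criterion governs (STP) for all admissible pairs. For $\nu\ne5$, it says that one of $A_\pm$ is not contractible.

Theorem 5.1 shows that the case $\nu=5$ is different. It gives two integer matrices whose functions $\Phi$ agree up to a homeomorphism of $\mathbb R^5$, although (CP) is always solvable for one and not for the other. Hence, no invariant of the topological type of $\Phi$, such as its degree or its critical groups, can decide the existence question.

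The passage to $\Phi$ is a finite-dimensional form of Toland duality (Ref. 6). The study of isolated critical points through h-cobordisms is classical; see King (Ref. 7), Dancer (Ref. 8), and Reineck (Ref. 9). The four-dimensional topology used in Section 5 is quoted from Refs. 10–15. The contribution here is the exact criterion for every $\nu$, the construction which removes all stationary points with a sublinear function, and the resulting link between existence theory and smooth structures.

## 2. A Differentiable Reduction

Let $\mathcal H$ be the set of $C^1$ functions on $\mathbb R^\nu$ that are positively homogeneous of degree two and have no critical point other than the origin. We give it the $C^1$ topology on the unit ball $\mathbb B^\nu$. By Euler's identity, a $C^1$ function homogeneous of degree two belongs to $\mathcal H$ exactly when zero is a regular value of its restriction to the sphere. This is an open condition.

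For a closed proper convex function $\sigma$ on $\mathbb R^\nu$, put

$$(T\sigma)(w)=\tfrac14|w|^2+\min_b\{\sigma(b)+\tfrac12|b|^2-w^Tb\}. \tag{4}$$

The minimizer $b(w)$ is unique and continuous, and $\nabla(T\sigma)(w)=w/2-b(w)$. The function $\frac14|w|^2-T\sigma$ is convex. Therefore, pointwise convergence of such functions to another one implies locally uniform convergence of their gradients (Ref. 16, Theorem 25.7).

**Lemma 2.1.** Suppose that $P\cap\ker R=\{0\}$ and that $(X,g)$ is admissible. Put

$$\sigma(b)=\inf\{\tfrac12|a|^2+g(x):\ x\in X,\ Rx=(a,b)\}.$$

(i) The critical points of $T\sigma$ are exactly the vectors $2b$, where $(a,b)=Rx$ and $x$ solves (STP).

(ii) If $X=P$ and $g=0$, then $T\sigma=\Phi$. Condition 1.1 holds if and only if $\Phi\in\mathcal H$.

(iii) In general, $\nabla(T\sigma)(w)-\nabla\Phi(w)=o(|w|)$ as $|w|\to\infty$.

**Proof.** Since $P\cap\ker R=\{0\}$, we have $|x|\le C(1+|Rx|)$ on $X$. Also, $g$ has an affine minorant. Hence, $\sigma$ is closed, proper, and convex, and

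$$(T\sigma)(w)=\tfrac14|w|^2+\min_{x\in X}\{\tfrac12|Rx|^2-w^Tb+g(x)\}, \tag{5}$$

with the minimum attained. A point $x$ attains it if and only if

$$0\in R^T(a,b-w)+\partial g(x)+N_X(x),$$

where $N_X$ denotes the normal cone. For $w=2b$, the first term is $Dx$. This proves (i).

The identity in (ii) follows by completing the square in (5). By (i), Condition 1.1 implies $\Phi\in\mathcal H$. Conversely, let $\Phi\in\mathcal H$. A solution of the homogeneous problem then has $b=0$ and $|a|^2=x^TDx=0$, and so it is zero.

For (iii), replace $(w,x)$ by $(\lambda w,\lambda x)$ in (5), divide by $\lambda^2$, and let $\lambda\to\infty$. The rescaled minimizers stay bounded, and their cluster points lie in $P$. Every point of $P$ is a limit of points of $X/\lambda$, and $\lambda^{-2}g(\lambda x)\to0$ uniformly on bounded sets. Thus, $\lambda^{-2}(T\sigma)(\lambda w)\to\Phi(w)$. The gradients therefore converge uniformly on the unit sphere. □

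**Lemma 2.2.** Let $\sigma$ be convex, $C^1$, and positively homogeneous of degree two, and put $\Psi=\sigma-\frac12|\cdot|^2$. Then, $\Psi\in\mathcal H$ if and only if $T\sigma\in\mathcal H$. In that case, the two functions are joined by a path in $\mathcal H$.

**Proof.** Put $\Psi_0=\Psi$ and

$$\Psi_\tau(w)=\min_b\{\Psi(b)+|b-w|^2/(2\tau)\},\qquad 0<\tau\le\tfrac12 .$$

The minimizer is the unique solution of $w=b+\tau\nabla\Psi(b)$, and $\nabla\Psi_\tau(w)=\nabla\Psi(b)$. So $\Psi_\tau$ is continuous in $\tau$ in the $C^1$ topology, and all these functions have the same critical points. Finally, $\Psi_{1/2}=4T\sigma$. □

## 3. Removable Functions

For $\Psi\in\mathcal H$, define $A_\pm$, $Y$, and the mirror property as in Section 1. Call $\Psi$ *removable* if it agrees, outside a compact set, with a $C^1$ function $\tilde\Psi$ that has no critical point. Replacing $\tilde\Psi$ by $\rho^2\tilde\Psi(w/\rho)$, we may make this compact set as small as we please.

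Throughout, $\chi$ is a smooth function equal to one on the unit ball and zero outside the ball of radius two. Standard facts on smoothing, collars, and gluing are taken from Ref. 17, Chapters 2 and 8.

**Lemma 3.1.** Let $\Psi\in\mathcal H$.

(i) If a $C^1$ function $\Psi_1$ has no critical point and $\nabla\Psi_1-\nabla\Psi=o(|w|)$, then $\Psi$ is removable.

(ii) Removability is locally constant on $\mathcal H$. So is the pair $(A_-,A_+)$, up to a $C^1$ diffeomorphism of the sphere.

**Proof.** We have $|\nabla\Psi(w)|\ge c|w|$ with $c>0$. For (i), take $\Psi+\chi(w/r)(\Psi_1-\Psi)$ with $r$ large.

For (ii), let $\Psi_0$ and $\Psi_1$ be close to $\Psi$. Suppose that $\tilde\Psi_1$ removes the critical point of $\Psi_1$ within the unit ball. Then, $\Psi_0+\chi(\tilde\Psi_1-\Psi_0)$ has no critical point. Further, a smooth vector field on the sphere transverse to the zero set of $\Psi$ is transverse to those of $\Psi_0$ and $\Psi_1$. Sliding along its flow lines carries one zero set to the other. □

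We use the following known results.

(T1) *Relative h-cobordism theorem* (Ref. 18). Let $\nu\ge6$, and let a smooth hypersurface divide $\mathbb S^{\nu-1}$ into contractible regions $A_\pm$. Then, $A_-\times[-1,1]$, with its corners rounded, is diffeomorphic to $\mathbb B^\nu$ by a map taking the lower half of its boundary onto $A_-$.

(T2) Every smooth homotopy five-sphere is diffeomorphic to $\mathbb S^5$ (Refs. 18–19).

(T3) *Disc theorem* (Ref. 17, Chapter 8). Two equally oriented smooth embeddings of $\mathbb B^k$ in $\mathbb S^k$, $k\ge1$, are ambient isotopic.

(T4) For $1\le k\le3$, a compact contractible smooth $k$-dimensional submanifold of $\mathbb S^k$ is a smooth ball. This is the smooth Schoenflies theorem in these dimensions (Ref. 20 for $k=3$).

**Theorem 3.1.** A function $\Psi\in\mathcal H$ is removable if and only if it has the mirror property. This property implies that $A_-$ and $A_+$ are contractible. If $\nu\ne5$, the converse implication also holds.

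**Proof.** For $\nu=0$, none of the properties holds. For $\nu=1$, each says that $\Psi(1)\Psi(-1)<0$. Let $\nu\ge2$. By Lemma 3.1 and smoothing, we may suppose that $\Psi$ is $C^\infty$ away from the origin, and that the removing functions and diffeomorphisms given to us are $C^\infty$.

*Step 1. Removability implies the mirror property.* Choose $\epsilon>0$ such that the restriction of $\Psi$ to the sphere has no critical value in $[-\epsilon,\epsilon]$. The boundary of the compact region

$$W=\{w\in\mathbb B^\nu:\ |\Psi(w)|\le\epsilon\}$$

consists of the side $N=W\cap\mathbb S^{\nu-1}$ and the ends $V_\pm=\{w\in\mathbb B^\nu:\Psi(w)=\pm\epsilon\}$. Radial projection identifies $V_\pm$ with $\{u\in\mathbb S^{\nu-1}:\pm\Psi(u)\ge\epsilon\}$.

Let $\tilde\Psi$ differ from $\Psi$ only in a small ball on which both functions are less than $\epsilon$ in absolute value. A partition of unity gives a vector field $\xi$ on $W$, tangent to $N$, with $d\tilde\Psi(\xi)=1$. Its flow identifies $N$ with $Y\times[-\epsilon,\epsilon]$. It also gives a diffeomorphism $V_-\to V_+$ which sends $(u,-\epsilon)$ to $(u,\epsilon)$ for $u\in Y$. Extend this map by $(u,s)\mapsto(u,-s)$, and smooth it along the seam. The result is a diffeomorphism $A_-\to A_+$ fixing $Y$.

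*Step 2. The mirror property implies contractibility.* The inverse of the mirror map, together with the identity on $A_-$, retracts the sphere onto $A_-$. The inclusion of $A_-$ in the sphere misses a point, so it is null-homotopic. Hence, the identity of $A_-$ is null-homotopic. Thus, $A_-$ and its copy $A_+$ are contractible.

*Step 3. Contractibility implies removability for $\nu\le4$.* By (T3) and (T4), an ambient isotopy takes $A_-$ to a hemisphere. Two members of $\mathcal H$ with the same regions $A_\pm$ are joined by a segment in $\mathcal H$. So $\Psi$ is joined in $\mathcal H$ to $w_1|w|$. The latter is removable by Lemma 3.1(i), applied to $w_1(1+|w|^2)^{1/2}$.

*Step 4. A model of the ball for $\nu\ge5$.* Suppose that either $\nu\ge6$ and $A_\pm$ are contractible, or $\nu=5$ and the mirror property holds. Put

$$Z=\{(u,\theta)\in\mathbb S^{\nu-1}\times\mathbb R:\ \Psi(u)+\theta^2\le0\}.$$

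This is $A_-\times[-1,1]$ with its corners rounded, and $\partial Z$ is the double of $A_-$. We claim that some diffeomorphism $Z\to\mathbb B^\nu$ takes $\partial Z\cap\{\theta\le0\}$ onto $A_-$. For $\nu\ge6$, this is (T1).

For $\nu=5$, the mirror map gives a diffeomorphism $\phi:\partial Z\to\mathbb S^4$ taking the lower half onto $A_-$. By Step 2, $Z$ is contractible. So $Z\cup_\phi\mathbb B^5$ is a homotopy sphere, and by (T2) it is $\mathbb S^5$. By (T3), we may suppose that $\mathbb B^5$ is embedded as the standard lower hemisphere. Then, $Z$ is the upper hemisphere, and reflection in the equator extends $\phi$ to a diffeomorphism $Z\to\mathbb B^5$.

*Step 5. Removability for $\nu\ge5$.* The function $\theta$ has no critical point on $Z$. At a critical point of its restriction to $\partial Z$, it is nonzero and has the same sign as its outward derivative. Transport it to a function $f$ on $\mathbb B^\nu$, and let $f_0$ and $f_1$ be the values of $f$ and $\partial f/\partial r$ on the sphere. Then, $f_0f_1>0$ on a compact neighborhood $O$ of the critical set of $f_0$.

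For $r\ge1$ and $|u|=1$, define

$$f(ru)=r^2f_0(u)+\beta(r)\,[f_1(u)-2f_0(u)].$$

Here, $\beta$ is smooth and vanishes for $r\ge2$, and

$$\beta(1)=0,\qquad\beta'(1)=1,\qquad|\beta|\le\delta,\qquad-\delta\le\beta'\le1 .$$

This is a $C^1$ extension of $f$. Take $\delta$ small. For $u\notin O$, the tangential derivative is nonzero. For $u\in O$, the radial derivative $2(r-\beta')f_0+\beta'f_1$ has the sign of $f_0$. Thus, $r^2f_0(u)$ is a removable member of $\mathcal H$. It has the same regions $A_\pm$ as $\Psi$, so $\Psi$ is removable. □

## 4. Existence Results

The first lemma shows that a critical point which can be removed at all can be removed by changing only the convex part of the function.

**Lemma 4.1.** Write $v=(a,b)\in\mathbb R^k\times\mathbb R^\nu$, where $k\ge0$, and put $q(v)=\frac12(|a|^2-|b|^2)$. Let $G$ be positively homogeneous of degree two and $C^\infty$ away from the origin, with $\nabla^2G\succeq\kappa I$ for some $\kappa\in(0,1]$. Put

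$$\sigma(b)=\min_a\{\tfrac12|a|^2+G(a,b)\},\qquad\Psi=\sigma-\tfrac12|\cdot|^2 .$$

Suppose that $\Psi$ is a removable member of $\mathcal H$. Then, there is a convex $C^1$ function $G_1$, equal to $G$ outside a compact set, such that $q+G_1$ has no critical point.

**Proof.** By the implicit function theorem, $\Psi$ is smooth away from the origin. Being homogeneous, it has a Lipschitz gradient. Choose a smooth removing function $\tilde\Psi$. Then, $\omega=\tilde\Psi-\Psi$ has compact support and a Lipschitz gradient.

Wherever $\partial(q+G)/\partial a=0$, we have $\partial(q+G)/\partial b=\nabla\Psi(b)$. Hence, $q+G+\omega(b)$ has no critical point, and $|\nabla(q+G)(v)|\ge c|v|$ with $c>0$. For large $r$, it follows that

$$F_1=q+G+\omega_r,\qquad\omega_r(v)=\chi(v/r)\,\omega(b),$$

has no critical point.

Let $s_0$ and $\eta$ be small positive numbers. Choose a smooth function $s:[0,\infty)\to[s_0,1]$ with $s(\rho)=s_0$ for $\rho\le2r/s_0$, with $s(\rho)=1$ for large $\rho$, and with

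$$|\rho s'(\rho)|+|\rho^2s''(\rho)|\le\eta .$$

This is achieved by letting $s$ vary slowly with $\log\rho$. Put $\Theta(v)=(a,s(|v|)b)$. For $\eta$ small compared with $s_0$, the derivative of $\Theta$ is everywhere invertible. So $F_1\circ\Theta$ has no critical point. Define

$$G_1=F_1\circ\Theta-q=G\circ\Theta+\tfrac12(1-s^2)|b|^2+\omega_r\circ\Theta .$$

This function has a Lipschitz gradient and equals $G$ outside a compact set.

If $s$ is held constant, the first two terms have Hessian at least $\kappa I$. The variation of $s$ changes their Hessian by $O(\eta)$. The last term vanishes unless $s=s_0$. Its Hessian is $O(r^{-2})$ in the $a$-variables, and each derivative in $b$ brings a factor $s_0$. Choose $r$ large, then $s_0$ small, and then $\eta$ small. The Hessian of $G_1$ is then positive definite almost everywhere, and $G_1$ is convex. □

**Theorem 4.1.** Let $P$ be a closed convex cone with nonempty interior, let $D$ be symmetric, and suppose that Condition 1.1 holds. For any factorization (1), the following statements are equivalent:

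(a) (STP) has a solution for every admissible pair $(X,g)$;

(b) (CP) has a solution for every finite sublinear function $h$;

(c) (CP) has a solution for every piecewise linear sublinear function $h$;

(d) $\Phi$ does not have the mirror property.

**Proof.** Suppose that (a) fails. By Lemmas 2.1 and 3.1(i), $\Phi$ is removable, and so it has the mirror property. Thus, (d) implies (a). Clearly, (a) implies (b), and (b) implies (c).

Assume (c). Given $h$, approximate $S$ by polytopes, and let $(x_j,y_j)$ solve the corresponding problems. The $y_j$ are bounded. The $x_j$ are bounded too, since otherwise a cluster point of $x_j/|x_j|$ would violate Condition 1.1. A cluster point of $(x_j,y_j)$ solves (CP). Thus, (c) implies (b).

It remains to assume that $\Phi$ is removable and to construct an $h$ for which (CP) has no solution. We may replace $(D,P)$ by $(J,K)$. Indeed, this pair satisfies Condition 1.1, and a function $h$ that works for it gives the function $h\circ R$ for $(D,P)$. Note that $K$ has nonempty interior and that $\nu\ge1$.

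*Step 1. The case where $x^TJx\le0$ on $K$.* If $K$ were the whole space, then $A_+$ would be empty, contrary to the mirror property. So there is a nonzero $p\in K^*$. Take $h(x)=-p^Tx$. A solution would satisfy

$$Jx\in p+K^*\subset K^*,\qquad 0\ge x^TJx=p^Tx\ge0 .$$

Hence, $x=0$ and $-p\in K^*$. This is impossible, since $K$ has nonempty interior.

*Step 2. Normalization.* In the remaining case, there is $e\in\operatorname{int}K$ with $e^TJe=1$. A continuous family of hyperbolic rotations, which preserve $J$, moves $e$ into $\mathbb R^\mu\times\{0\}$. The corresponding functions $\Phi$ form a path in $\mathcal H$, and so they remain removable. After an orthogonal change in $\mathbb R^\mu$, we may therefore write

$$x=(t,v),\qquad v=(a,b)\in\mathbb R^{\mu-1}\times\mathbb R^\nu,\qquad e=(1,0),\qquad J=\operatorname{diag}(1,J_0).$$

The function $\gamma(v)=\min\{t\ge0:(t,v)\in K\}$ is finite and sublinear. Moreover, $\Phi=T\sigma_0$, where

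$$\sigma_0(b)=\min_a\{\tfrac12|a|^2+\tfrac12\gamma(a,b)^2\}.$$

For $\epsilon>0$, choose a sublinear function $\Gamma$, smooth away from the origin, such that

$$\gamma(v)\le\Gamma(v)\le\gamma(v)+\epsilon|v| \tag{6}$$

and $G=\frac12\Gamma^2$ is strongly convex. For example, take $\Gamma=(\Gamma_1^2+\delta^2|v|^2)^{1/2}$, where $\delta$ is small and $\Gamma_1\ge\gamma$ is a smooth support function close to $\gamma$.

Let $\sigma$ be formed from $G$ as in Lemma 4.1. As $\epsilon\to0$, we have $T\sigma\to\Phi$ in the $C^1$ topology. By Lemmas 2.2 and 3.1(ii), Lemma 4.1 applies to $G$ for all small $\epsilon$.

*Step 3. Confining the solutions to an open cone.* For $\theta_0>0$, define the sublinear function

$$h_0(t,v)=\max_{0\le\theta\le\theta_0}\{\Gamma(v)\sinh\theta-t\cosh\theta\}$$

and the open convex cone $\Omega=\{(t,v):\Gamma(v)<t\tanh\theta_0\}$. By (6), $\Omega\subset\operatorname{int}K$. On $\Omega$,

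$$h_0(t,v)=-t\sqrt{1-2G(v/t)} . \tag{7}$$

We claim that, for small $\epsilon$ and large $\theta_0$, the problem with $h_0$ has no solution outside $\Omega$.

Let $x=(t,v)\notin\Omega$ be a solution, with subgradient $y$. Since $e^T(Jx+y)\ge0$ and $e^Ty\le h_0(e)=-1$, we have $t\ge1$. The maximum defining $h_0(x)$ is then attained only at $\theta_0$. So

$$y=(-\cosh\theta_0,\ \sinh\theta_0\,\nabla\Gamma(v)),\qquad t\ge\cosh\theta_0 .$$

Let $\xi=(\tau,v')\in K$ with $\tau\ge0$. Then, $\gamma(v')\le\tau$, and (6) gives

$$\xi^TJx\ \ge\ -\xi^Ty\ \ge\ \tau\cosh\theta_0-\Gamma(v')\sinh\theta_0\ \ge\ -\epsilon|x||\xi| .$$

Also, since $\Gamma(v)\ge t\tanh\theta_0$,

$$x^TJx=t\cosh\theta_0-\Gamma(v)\sinh\theta_0\le t/\cosh\theta_0\le|x|^2/\cosh^2\theta_0 .$$

If the claim is false, let $\epsilon\to0$ and $\theta_0\to\infty$, and take a cluster point $\bar x=(\bar t,\bar v)$ of $x/|x|$. It lies in $K$ and satisfies $\bar t\ge0$ and $\bar x^TJ\bar x\le0$. It also satisfies $\xi^TJ\bar x\ge0$ for every $\xi\in K$ with nonnegative first coordinate.

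For arbitrary $\xi\in K$ and large $\lambda$, apply the last inequality to $\xi+\lambda\bar x$ if $\bar t>0$, and to $\xi+\lambda e$ if $\bar t=0$. This gives $J\bar x\in K^*$, and hence $\bar x^TJ\bar x=0$, contradicting Condition 1.1. The claim is proved. Fix such $\epsilon$ and $\theta_0$.

*Step 4. Removing the solutions in $\Omega$.* Take $G_1$ from Lemma 4.1, and put $G^\rho(z)=\rho^2G_1(z/\rho)$. There are constants $c,C>0$, independent of $\rho$, such that $G^\rho(z)=G(z)$ for $|z|\ge C\rho$ and

$$|J_0z+\nabla G^\rho(z)|\ge c\rho\quad\text{for all } z. \tag{8}$$

For small $\rho$, define

$$h(t,v)=-t\sqrt{1-2G^\rho(v/t)}\ \ \text{on }\Omega,\qquad h=h_0\ \ \text{elsewhere}.$$

By (7), $h$ differs from $h_0$ only in a closed subcone of $\Omega\cup\{0\}$. On $\Omega$, it is the perspective of a convex function. Thus, $h$ is continuous, and it is locally convex away from the origin in a space of dimension at least two. It is therefore convex, and hence sublinear.

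The origin is not a solution, because $h(e)<0$. By Step 3, every solution lies in $\Omega$, where it must satisfy $Jx+\nabla h(x)=0$. Put $z=v/t$ and $k=(1-2G^\rho(z))^{1/2}$. The equations are

$$t=k+z^T\nabla G^\rho(z)/k,\qquad tJ_0z+\nabla G^\rho(z)/k=0 .$$

Eliminating $t$, we obtain

$$J_0z+\nabla G^\rho(z)=\big[2G^\rho(z)-z^T\nabla G^\rho(z)\big]J_0z .$$

For $|z|\ge C\rho$, the right side vanishes by Euler's identity. For $|z|\le C\rho$, it is $O(\rho^3)$. For small $\rho$, both cases contradict (8). So (CP) has no solution. □

Combining Theorems 3.1 and 4.1, we get the following corollary.

**Corollary 4.1.** Under the assumptions of Theorem 4.1, statements (a)–(d) hold whenever one of $A_-$ and $A_+$ is not contractible. If $\nu\ne5$, they hold only in that case.

**Remark 4.1.** If $x^TDx>0$ on $P\setminus\{0\}$, then $A_-=\emptyset$, and we recover the familiar existence theorem for a coercive objective. In general, the objective in Theorem 4.1 is unbounded below. On the other hand, Ref. 2 allows nonzero solutions of the homogeneous problem, which Condition 1.1 excludes. That degenerate case is not treated here.

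## 5. Matrices with Five Negative Eigenvalues

We first show that every smooth division of the sphere comes from an integer matrix on an orthant.

**Lemma 5.1.** Let $\nu\ge2$, and let $M\subset\mathbb S^{\nu-1}$ be a compact smooth submanifold of codimension zero. There is a symmetric integer matrix $D$ with the following properties:

(i) $D$ has one positive and $\nu$ negative eigenvalues;

(ii) Condition 1.1 holds on the nonnegative orthant;

(iii) for some factorization (1), a $C^1$ diffeomorphism of the sphere carries $A_-$ onto $M$.

**Proof.** Choose a smooth function $\psi$ on the sphere, with zero as a regular value, such that $M=\{\psi\le0\}$. For small $\delta>0$, the function

$$\gamma(b)=|b|\,\big(1+\delta\psi(b/|b|)\big)$$

is sublinear and positive away from the origin. The function $\frac12(\gamma^2-|b|^2)$ belongs to $\mathcal H$, and its nonpositive region is $M$. By Lemma 2.2, it is joined in $\mathcal H$ to $T(\gamma^2/2)$.

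Approximate the convex body $\{\gamma\le1\}$ by a polytope with rational vertices, and let $\gamma_1$ be the gauge of this polytope. Let the columns of $R$ be nonzero integer generators of the cone

$$K=\{(t,b):t\ge\gamma_1(b)\}.$$

Put $D=R^TJR$, with $J=\operatorname{diag}(1,-I_\nu)$. The matrix $R$ has full row rank, which gives (i). Its first row is positive, so $\ker R$ meets the orthant only at zero. The associated function is $\Phi=T(\gamma_1^2/2)$, which is as close as we please to $T(\gamma^2/2)$. Lemmas 2.1(ii) and 3.1(ii) now give (ii) and (iii). □

Three results of four-dimensional topology are needed.

(T5) There exist closed simply connected smooth four-manifolds $M_0,M_1$ that are smoothly h-cobordant but not diffeomorphic (Donaldson, Ref. 10).

(T6) *Cork theorem.* For such a pair, there are compact contractible smooth four-dimensional submanifolds $C_i\subset M_i$ and a diffeomorphism

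$$M_0\setminus\operatorname{int}C_0\to M_1\setminus\operatorname{int}C_1$$

with the following property. If $\tau:\partial C_0\to\partial C_1$ is its restriction, then $C_0\cup_\tau C_1$ and the double of $C_0$ are both diffeomorphic to $\mathbb S^4$. See Refs. 11–12, and the theorem and Addenda (B), (C) in Ref. 13. The first example is due to Akbulut (Ref. 14).

(T7) Every homeomorphism between the boundaries of two compact contractible four-manifolds extends to a homeomorphism of the manifolds (Freedman; see Ref. 15).

**Theorem 5.1.** There exist symmetric integer matrices $D^0,D^1$, each having one positive and five negative eigenvalues and satisfying Condition 1.1 on its nonnegative orthant, for which the following statements hold with suitable factorizations (1).

(i) The four regions $A^0_\pm,A^1_\pm\subset\mathbb S^4$ are contractible, and $A^0_-$ is diffeomorphic to $A^1_-$.

(ii) There is a positively homogeneous homeomorphism $H$ of $\mathbb R^5$ with $\Phi^0=\Phi^1\circ H$.

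(iii) For $D^0$, problem (CP) has a solution for every finite sublinear $h$, and (STP) has a solution for every admissible pair.

(iv) For $D^1$, there is a piecewise linear sublinear $h$ for which (CP) has no solution.

**Proof.** By (T5) and (T6), we have two smooth divisions of the four-sphere,

$$\mathbb S^4=C_0\cup_\tau C_1,\qquad\mathbb S^4=C_0\cup_{\mathrm{id}}C_0 .$$

Apply Lemma 5.1 to the first copy of $C_0$ in each, and call the resulting matrices $D^0$ and $D^1$. Then, (i) holds.

The second division has the mirror property, so Theorem 4.1 gives (iv).

Suppose that the first division had the mirror property. Then, $\tau$ would extend to a $C^1$ diffeomorphism $C_0\to C_1$, which could be smoothed. Gluing it to the diffeomorphism of the complements in (T6) would make $M_0$ and $M_1$ diffeomorphic. This contradicts (T5). So the mirror property fails, and Theorem 4.1 gives (iii).

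To prove (ii), take $\epsilon$ small and write

$$\mathbb S^4=V^i_-\cup\big(Y^i\times[-\epsilon,\epsilon]\big)\cup V^i_+,\qquad i=0,1,$$

where $\Phi^i$ is the second coordinate on the collar. Each $V^i_\pm$ is homeomorphic to $A^i_\pm$. Choose a homeomorphism $V^0_-\to V^1_-$, extend it as a product across the collars, and extend it over $V^0_+$ by (T7). Let $H_0$ be the resulting homeomorphism of $\mathbb S^4$.

The ratio $\lambda=\Phi^0/(\Phi^1\circ H_0)$, taken to be one on $Y^0$, equals one on the whole collar. It is therefore continuous and positive on the sphere. The map

$$H(ru)=r\sqrt{\lambda(u)}\,H_0(u),\qquad r\ge0,\ |u|=1,$$

satisfies (ii). □

**Remark 5.1.** Since $A^0_-$ is contractible, the critical groups of $\Phi^0$ at the origin vanish, its Conley index is trivial, and $\nabla\Phi^0$ has degree zero. The existence statement (iii) is thus invisible to all of these. By (ii) and (iv), it is invisible to every other invariant of the topological type of $\Phi^0$ as well. Corollary 4.1 shows that, under Condition 1.1, five is the only number of negative eigenvalues for which this can happen.

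**Remark 5.2.** The proof applies to every pair $M_0,M_1$ as in (T5). It does not write out the matrices or estimate their orders. These depend on a polytope approximation in $\mathbb R^5$ adapted to an embedding of the cork in $\mathbb S^4$.

## References

1. PARIDA, J., and SEN, A., *Duality and Existence Theory for Nondifferentiable Programming*, Journal of Optimization Theory and Applications, Vol. 48, 1986.
2. PARIDA, J., and SEN, A., *On the Minimum of a Class of Nondifferentiable Functions*, received February 1985.
3. PARIDA, J., SEN, A., and KUMAR, A., *A Linear Complementarity Problem Involving a Subgradient*, Bulletin of the Australian Mathematical Society, Vol. 37, 1988.
4. GOWDA, M. S., *Polynomial Complementarity Problems*, arXiv:1609.05267.
5. GOWDA, M. S., and SOSSA, D., *Weakly Homogeneous Variational Inequalities and Solvability of Nonlinear Equations over Cones*, Mathematical Programming, Vol. 177, 2019.
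6. TOLAND, J. F., *Duality in Nonconvex Optimization*, Journal of Mathematical Analysis and Applications, Vol. 66, 1978.
7. KING, H. C., *Topological Type of Isolated Critical Points*, Annals of Mathematics, Vol. 107, 1978.
8. DANCER, E. N., *Degenerate Critical Points, Homotopy Indices, and Morse Inequalities*, Journal für die Reine und Angewandte Mathematik, Vol. 350, 1984.
9. REINECK, J. F., *Continuation to the Minimal Number of Critical Points in Gradient Flows*, Duke Mathematical Journal, Vol. 68, 1992.
10. DONALDSON, S. K., *Irrationality and the h-Cobordism Conjecture*, Journal of Differential Geometry, Vol. 26, 1987.
11. CURTIS, C. L., FREEDMAN, M. H., HSIANG, W. C., and STONG, R., *A Decomposition Theorem for h-Cobordant Smooth Simply-Connected Compact 4-Manifolds*, Inventiones Mathematicae, Vol. 123, 1996.
12. MATVEYEV, R., *A Decomposition of Smooth Simply-Connected h-Cobordant 4-Manifolds*, Journal of Differential Geometry, Vol. 44, 1996.
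13. KIRBY, R., *Akbulut's Corks and h-Cobordisms of Smooth, Simply Connected 4-Manifolds*, Turkish Journal of Mathematics, Vol. 20, 1996.
14. AKBULUT, S., *A Fake Compact Contractible 4-Manifold*, Journal of Differential Geometry, Vol. 33, 1991.
15. FREEDMAN, M. H., and QUINN, F., *Topology of 4-Manifolds*, Princeton University Press, 1990.
16. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, 1970.
17. HIRSCH, M. W., *Differential Topology*, Springer, 1976.
18. SMALE, S., *On the Structure of Manifolds*, American Journal of Mathematics, Vol. 84, 1962.
19. KERVAIRE, M. A., and MILNOR, J. W., *Groups of Homotopy Spheres, I*, Annals of Mathematics, Vol. 77, 1963.
20. ALEXANDER, J. W., *On the Subdivision of 3-Space by a Polyhedron*, Proceedings of the National Academy of Sciences, Vol. 10, 1924.
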